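# How Far Edge Capacity Can Replace Randomization in Online Edge-Cloud Resource Procurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge node with $w$ local virtual machines (VMs) can also rent on-demand cloud VMs or reserve cloud VMs for a fixed period. Dinh, Liang, Quek and Shin gave a deterministic online algorithm for this problem with competitive ratio $\max\{6,2p/\lambda\}$, where $\lambda$ and $p$ are the net per-slot prices of edge and on-demand VMs. We determine how far this ratio can be lowered when the edge is large. Let $a<b$ be the net costs of running an edge VM and an on-demand VM for one reservation period, in units of the reservation fee. In the worst case over slot lengths, the optimal deterministic ratio tends to $\max\{\rho(b),\min\{a,2\}\}$ as $w\to\infty$. Here $\rho(b)$ is the optimal randomized ratio, which equals $e/(e-1)$ for $b\ge2$. Hence a large edge removes the advantage of randomization exactly when $a\le\rho(b)$. For fixed $a<1$, the remaining advantage is $\Theta(p/(\lambda w^2))$ whenever $C_a\,p/\lambda\le w\le e^{b-16}$, where $C_a$ depends only on $a$.

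**Index Terms:** Edge computing, reserved instances, competitive analysis, lower bounds.

## I. Introduction

Cloud providers sell computing capacity in two ways. An on-demand VM is paid for slot by slot, while a reserved VM requires an upfront fee and then runs cheaply until it expires. Choosing between them without knowing future demand is a rent-or-buy problem. For a customer with no machines of its own, the optimal worst-case ratios are $2$ for deterministic algorithms and $e/(e-1)$ for randomized ones [2].

Dinh et al. [1] added an edge node with $w$ local VMs and asked how its capacity and processing cost affect procurement. Their guarantee of $\max\{6,2p/\lambda\}$ suggests that the edge makes the problem harder. One might therefore expect the best possible improvement to be a return to the ratio $2$.

We show that an edge can make the problem strictly easier. The usual lower bound of $2$ uses a demand for a single VM, and a cheap edge absorbs such demands. A demand that overflows the edge is large enough for a deterministic algorithm to stagger its reservations, which imitates a random choice. The difficulty is that demand can move arbitrarily between these scales while reservations expire.

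Let $\gamma$ be the reservation fee and $\tau$ the reservation period, and put

$$a=\frac{\lambda\tau}{\gamma},\qquad b=\frac{p\tau}{\gamma},\qquad \beta=\min\{1,(b-1)^+\},\qquad \rho(b)=\frac{e^\beta}{e^\beta-\beta},\qquad \rho_0=\frac e{e-1}.$$

All ratios below are worst-case over $\tau$ with $a$ and $b$ fixed. The contributions are as follows.

- **The limit, for all prices.** For every $w\ge1$, no deterministic algorithm has a ratio below
$$\zeta_\infty=\max\{\rho(b),\min\{a,2\}\}.$$
We give deterministic algorithms whose ratios tend to $\zeta_\infty$ as $w\to\infty$. For $b\ge2$, the limit is the median of $e/(e-1)$, $a$ and $2$.

- **The capacity needed.** For fixed $a<1$ and every $b\ge2$, the deterministic ratio is at least $5/3$ when $w\le p/(4\lambda)$. It is at most $\rho_0+O(p/(\lambda w^2))$ once $w$ exceeds a constant multiple of $p/\lambda$.

- **A matching lower bound.** A staircase demand forces the deterministic ratio $\rho_0+\Omega(p/(\lambda w^2))$ whenever $p/\lambda\le w\le e^{b-16}$.

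Section II reviews related work, and Section III states the problem. Section IV builds a randomized algorithm, which Section V turns into deterministic ones. Section VI proves the lower bounds and combines the results. Section VII evaluates the bounds, and Section VIII concludes.

## II. Related Work

The ratios $2$ and $e/(e-1)$ come from ski rental [3]. They extend to expiring purchases in the Bahncard problem [4], [5]. Wang, Li and Liang [2] extended them to demands for many VMs, which is our problem with $w=0$. With [1], this is the closest earlier work. We know of no published improvement on [1] for $w>0$. A finite reservation period also limits the rent that one purchase can save. Rent-or-buy problems with a fixed horizon are studied in [6].

Staggered purchases are known to help a group of skiers who all ski for the same number of days. The deterministic ratio then tends to $e/(e-1)$ as the group grows. See [7, Sec. 3.1], which attributes this to Meng et al. and Wu et al. In that model the group is given and purchases never expire. Here the demand is unrestricted, so staggering does not help in the worst case unless there is an edge.

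Section IV adapts familiar ideas. The exponential density is that of [3], [5], [2]. Following offline optima of input prefixes appears in [8], [9], and the exchange argument is standard in discrete convex analysis [10]. The exponential stopping time in Section VI is the usual hard distribution for ski rental. The main new ingredients are the deterministic algorithms of Section V and the staircase bound of Section VI.

## III. System Model and Problem Statement

### A. Problem Formulation

We study problem $\mathscr P_1$ of [1]. An integer demand $d_t\ge0$ arrives in each slot $t=1,\dots,T$, where $T$ is a multiple of $\tau$. The node then makes $r_t$ reservations, each active in slots $t,\dots,t+\tau-1$. Demand not covered by reservations goes first to the $w\ge1$ edge VMs at price $\lambda$, and then to on-demand VMs at price $p>\lambda>0$.

We scale money so that $\gamma=1$. An uncovered demand $y$ then costs

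$$f(y)=\lambda y^++(p-\lambda)(y-w)^+,$$

which is convex and nondecreasing in $y$.

A *plan* is a sequence $x$ of nonnegative reals, with $x_t=0$ for $t\le0$. Define

$$n_t(x)=\sum_{t-\tau<i\le t}x_i,\qquad m_t(x)=\sum_{t-2\tau<i\le t}x_i,\qquad c(x;d)=\sum_{t=1}^T\big[x_t+f(d_t-n_t(x))\big].$$

Algorithms must output integer plans. The minimum cost of an integer plan is $c^*=c^*(d)$.

Note that $\sum_t n_t(x)\le\tau\sum_t x_t$ and $\sum_t m_t(x)\le2\tau\sum_t x_t$. Since $f(y)\ge\lambda y^+$, the first inequality gives

$$c^*\ge\mu\sum_t d_t,\qquad \mu=\min\{\lambda,1/\tau\}.\tag{1}$$

### B. Competitive Ratios

**Definition 1.** An online algorithm is *$\zeta$-competitive* if its expected cost is at most $\zeta c^*(d)$ for every $d$. Let $\zeta_{\rm det}(a,b,w)$ be the infimum of those $\zeta$ such that, for every $\tau$, the prices $\lambda=a/\tau$ and $p=b/\tau$ admit a deterministic $\zeta$-competitive algorithm. Define $\zeta_{\rm rand}(a,b,w)$ likewise for randomized algorithms.

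Thus our upper bounds hold for every $\tau$, and our lower bounds are approached as $\tau\to\infty$. Running time is not restricted.

**Remark 1.** As in [1], $\lambda$ and $p$ are net of the usage price $\theta$ of a reserved VM, and the unavoidable cost $\theta\sum_t d_t$ is omitted. The upper bounds remain valid when it is included. The lower bounds concern $\mathscr P_1$, which is the whole cost when $\theta=0$.

## IV. Randomized Procurement Algorithm

### A. Algorithm Description

For $z>0$, let $V_t(z)$ be the optimal cost of serving $d_1,\dots,d_t$ if the reservation fee were $z$. Let $N_t(z)$ be the least number of reservations in a plan attaining it. Both are zero for $t\le0$. Put

$$r_t(z)=N_t(z)-N_{t-1}(z),\qquad n_t(z)=N_t(z)-N_{t-\tau}(z),\qquad u_t(z)=V_t(z)-V_{t-1}(z).$$

Lemma 2 below shows that $r_t(z)\ge0$, so $r(z)$ is an online integer plan.

> **Algorithm 1.** Let $\rho=\rho(b)$. Draw $z\in(0,\beta]$ with density $(\rho-1)e^z$ and follow $r(z)$. With the remaining probability, never reserve.

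Since $(\rho-1)e^\beta=\rho\beta$, the remaining probability is $\rho(1-\beta)$.

### B. Performance Guarantee

The function $V_t$ is the minimum of finitely many affine functions of $z$. It is concave, it tends to $0$ as $z\to0$, and its right derivative is $N_t$. Therefore

$$u_t(z)=\int_0^z r_t(y)\,dy.\tag{2}$$

**Lemma 1.** Fix $z$ and $s\le t$. Every plan attaining $V_t(z)$ makes at least $N_s(z)$ reservations in slots $1,\dots,s$.

*Proof.* Let $R_i$ be the number of reservations that the plan has made by slot $i$. Let $Q_i$ be the same count for a plan attaining $V_s(z)$ with $Q_s=N_s(z)$. Suppose that $R_s<Q_s$.

Set $\chi_i=\mathbb I(Q_i>R_i)$ for $i\le s$, and $\chi_i=1$ for $s<i\le t$. Replace $R$ by $R+\chi$, and replace $Q$ by $Q-\chi$ on its horizon.

Consider $j<i\le s$. The differences $R_i-R_j$ and $Q_i-Q_j$ either stay unchanged, or the smaller rises by one and the larger falls by one. Taking $j=i-1$ shows that both sequences remain nondecreasing up to $s$. Taking $j=i-\tau$ shows, by convexity, that the sum of their costs in slot $i$ does not increase.

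For $i>s$, we have $\chi_i=\chi_{i-1}$ and $\chi_i\ge\chi_{i-\tau}$. So $R+\chi$ is a valid plan, and its cost in those slots does not increase.

The combined fees are unchanged. Hence both new plans are optimal, and $Q-\chi$ contradicts the minimality of $N_s(z)$. ∎

**Lemma 2.** For all $t$ and $z$, we have $r_t(z)\ge0$ and

$$f(d_t-n_t(z))\le u_t(z).\tag{3}$$

Consequently $c(r(z);d)\le N_T(z)+V_T(z)$.

*Proof.* Let $R$ attain $V_t(z)$ with $R_t=N_t(z)$. Lemma 1 gives $N_t(z)\ge R_{t-1}\ge N_{t-1}(z)$ and $n_t(z)\ge R_t-R_{t-\tau}$. The first $t-1$ slots of $R$ cost at least $V_{t-1}(z)$, so $f(d_t-R_t+R_{t-\tau})\le u_t(z)$. This proves (3). Summing over $t$ proves the last claim. ∎

**Proposition 1.** The plan $r(1)$ is $2$-competitive, and Algorithm 1 is $\rho(b)$-competitive. Moreover, with $\pi(z)=e^z/(e-1)$, for all prices

$$\int_0^1\pi(z)\,c(r(z);d)\,dz\le\rho_0c^*.\tag{4}$$

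*Proof.* Write $V=V_T$. The first claim follows from $N_T(1)\le V(1)=c^*$. Inequality (4) follows from $(e^zV)'=e^z(V+N_T)$, which holds almost everywhere. It also settles Algorithm 1 when $\beta=1$.

Suppose that $\beta<1$. A reservation saves at most $b\le1+\beta$, so never reserving costs $V(1+\beta)$. The expected cost is therefore at most

$$\rho\big[\beta V(\beta)+(1-\beta)V(1+\beta)\big].$$

Since $\beta^2+(1-\beta)(1+\beta)=1$, concavity bounds this by $\rho V(1)$. ∎

By convexity, the *mean plan* of Algorithm 1 also costs at most $\rho(b)c^*$. It is deterministic and online, but fractional.

## V. Deterministic Procurement Algorithms

### A. Algorithm Description

We use two online operations on a plan $x$.

*Rounding.* With $X_t=\sum_{i\le t}x_i$, put $r_t=\lfloor X_t\rfloor-\lfloor X_{t-1}\rfloor$. Then

$$\sum_t r_t\le\sum_t x_t,\qquad n_t(r)\ge(n_t(x)-1)^+.\tag{5}$$

*Trimming at level $K>0$.* Split $x$ into a withheld part $x'$ and a remainder $x''$ by

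$$x'_t=\min\Big\{x_t,\;K-\sum_{t-\tau<i<t}x'_i\Big\},\qquad x''_t=x_t-x'_t.$$

By induction, $0\le x'\le x$ and $n_t(x')\le K$. The definition also gives

$$x''_t>0\ \Rightarrow\ n_t(x')=K,\qquad\text{and hence}\qquad n_t(x'')>0\ \Rightarrow\ m_t(x')\ge K.\tag{6}$$

If $x$ and $K$ are integral, so are both parts.

The first algorithm leaves small demands to the edge. It averages over several cutoffs, because a single cutoff can interact badly with expiring reservations.

> **Algorithm 2** (for $a<2$ and $w\ge8$). Let $L=\lfloor\frac13\log_2w\rfloor$. For each of the $L$ values $K=2^L,2^{L+1},\dots,2^{2L-1}$, let $x^K$ be the mean plan of Algorithm 1 on the demands $d^K_t=(d_t-K)^+$. Output the rounding of $\frac1L\sum_Kx^K$.

When $a<1$, replacing a reservation by edge processing saves money. The second algorithm uses this saving to pay for rounding.

> **Algorithm 3** (for $a<1$). Let $x_t=\int_0^1\pi(z)r_t(z)\,dz$. Trim $x$ at level $K=4/(1-a)$ and output the rounding of $x''$.

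### B. Performance Guarantee for General Prices

**Lemma 3.** Let $r^*$ be optimal for $d$. For every integer $K\ge1$,

$$c^*(d^K)+\mu\sum_t\min\{d_t,K\}\le c^*(d)+\frac K\tau\,\big|\{t:m_t(r^*)\ge K\}\big|.$$

*Proof.* Trim $r^*$ at level $K$ into $r'$ and $r''$, and use $r''$ to serve $d^K$. The uncovered demands before and after are

$$y_t=(d_t-n_t(r^*))^+,\qquad y''_t=(d_t-K-n_t(r''))^+.$$

Since $n_t(r')\le K$, we have $y''_t\le y_t$. The slope of $f$ on $[0,\infty)$ is at least $\lambda$, so

$$c^*(d)-c(r'';d^K)\ge\mu\sum_t\big[n_t(r')+y_t-y''_t\big].$$

Every bracket is nonnegative. If $m_t(r^*)<K$, then $n_t(r'')=0$ by (6), and the bracket is at least $d_t-(d_t-K)^+=\min\{d_t,K\}$. In every other slot, $\mu\min\{d_t,K\}\le K/\tau$. ∎

**Proposition 2.** For $a<2$ and $w\ge8$, Algorithm 2 has ratio at most $\zeta_\infty+8/L+2^{1-L}p/\lambda$.

*Proof.* Let $r$ be the output, and put

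$$F_t=\frac1L\sum_K\big[f(d^K_t-n_t(x^K))+\lambda\min\{d_t,K\}\big].$$

We claim that $f(d_t-n_t(r))\le F_t+2^{-L}p\,d_t$. By (5),

$$d_t-n_t(r)\le1+\frac1L\sum_K\big[d^K_t-n_t(x^K)+\min\{d_t,K\}\big].$$

There are three cases.

1. If $d_t\le2^L$, the slot costs at most $\lambda d_t\le F_t$.
2. If $2^L<d_t\le w$, only the price $\lambda$ is paid. By convexity the cost is at most $F_t+\lambda$, and $\lambda\le2^{-L}p\,d_t$.
3. If $d_t>w$, we use convexity and the fact that $f$ is $p$-Lipschitz. The cost is at most $F_t+p(1+2^{2L-1})$, and $1+2^{2L-1}\le4^L\le2^{-L}w$.

This proves the claim. Summing it and applying Proposition 1 to each $d^K$ gives

$$c(r;d)\le\frac1L\sum_K\Big[\rho(b)c^*(d^K)+\lambda\sum_t\min\{d_t,K\}\Big]+2^{-L}p\sum_td_t.$$

Both $\rho(b)$ and $\lambda/\mu=\max\{1,a\}$ are at most $\zeta_\infty$. So each bracket is at most $\zeta_\infty$ times the right side of Lemma 3. Because the values of $K$ are distinct powers of two,

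$$\sum_K\frac K\tau\,\big|\{t:m_t(r^*)\ge K\}\big|\le\frac2\tau\sum_tm_t(r^*)\le4c^*.$$

The average of the brackets is thus at most $\zeta_\infty(1+4/L)c^*\le(\zeta_\infty+8/L)c^*$. Finally, (1) gives $\sum_td_t\le2c^*/\lambda$. ∎

### C. Performance Guarantee for a Cheap Edge

In this subsection $a<1$, $K=4/(1-a)$ and $D=K+1$. Let $r$ be the output of Algorithm 3, and let $S=\sum_tx'_t$. Define

$$J_t=\int_0^1\pi(z)\big(w-d_t+n_t(z)\big)^+dz.$$

This is the average capacity that the plans $r(z)$ leave idle in slot $t$. Call the slot *exposed* if $d_t>w$ and $J_t<D$. Only exposed slots can make the integer plan lose money.

**Lemma 4.** If there are $B$ exposed slots, then $c(r;d)\le\rho_0c^*-2S/K+pDB$.

*Proof.* Put $\Delta_t=n_t(x')+\mathbb I(n_t(x'')>0)\le D$. By (5), $n_t(r)\ge n_t(x)-\Delta_t$. By (6), $\sum_t\Delta_t\le\tau S(1+2/K)$.

We bound the two terms of $f$ separately. For the first term,

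$$(d_t-n_t(r))^+\le\Delta_t+\int_0^1\pi(z)(d_t-n_t(z))^+dz.$$

For the second,

$$d_t-n_t(r)-w\le D-J_t+\int_0^1\pi(z)(d_t-n_t(z)-w)^+dz.$$

So $(d_t-n_t(r)-w)^+$ is at most the last integral if $t$ is not exposed, and at most that integral plus $D$ otherwise.

The fees are at most $\sum_tx_t-S$. Together with (4), this gives

$$c(r;d)\le\rho_0c^*-S+aS(1+2/K)+pDB.$$

Since $1-a=4/K$ and $a<1$, the two middle terms sum to at most $-2S/K$. ∎

Divide time into consecutive intervals $I_1,I_2,\dots$ of length $\tau$, and let $I_0=\emptyset$. An interval can contain many exposed slots only if its demand is very large.

**Lemma 5.** Suppose that $w\ge4D$. If $t$ is the $j$th exposed slot of an interval, then

$$x_t\ge\frac{\lambda w}4,\qquad d_t\ge\frac{j\lambda w^2}{8D}.$$

*Proof.* Let $\varepsilon=4D/w\le1$. Since $\pi>1/2$, every exposed slot $t$ satisfies $\int_0^\varepsilon(w-d_t+n_t(z))\,dz<2D=\varepsilon w/2$. That is,

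$$\int_0^\varepsilon n_t(z)\,dz<\varepsilon(d_t-w/2).\tag{7}$$

Hence $d_t-n_t(z)>w/2$ for some $z\in(0,\varepsilon]$. By (2) and (3), $u_t(\varepsilon)\ge u_t(z)\ge\lambda w/2$. It follows that $x_t\ge u_t(\varepsilon)/2\ge\lambda w/4$.

By (2), the left side of (7) equals $\sum_{t-\tau<i\le t}u_i(\varepsilon)$. This sum includes $j$ exposed slots, so $\varepsilon d_t\ge j\lambda w/2$. ∎

**Proposition 3.** For $a<1$, Algorithm 3 has ratio at most $\rho_0+Dp/(\lambda w)$. If also $w\ge32D^2p/\lambda$, its ratio is at most

$$\rho_0+128D^3\frac p{\lambda w^2}.$$

*Proof.* Exposed slots have $d_t>w$, so (1) gives $B\le c^*/(\lambda w)$. Lemma 4 now yields the first bound.

For the second, let $I_k$ contain $B_k$ exposed slots, and put $\ell_k=pDB_k$. If $x''$ vanishes on $I_k$, Lemma 5 shows that the mass withheld in $I_k$ is at least $B_k\lambda w/4\ge K\ell_k$. Otherwise, by (6), the mass withheld in $I_{k-1}\cup I_k$ is at least $K$. Therefore $2S/K\ge\sum_k\min\{1,\ell_k\}$, and Lemma 4 gives

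$$c(r;d)\le\rho_0c^*+\sum_{k:\,\ell_k>1}\ell_k.\tag{8}$$

Fix $k$ with $\ell_k>1$. By Lemma 5, at least $B_k/2$ slots of $I_k$ have demand at least

$$M_k=\frac{B_k\lambda w^2}{16D}=\frac{\ell_k\lambda w^2}{16pD^2}\ge2w.$$

Let $q$ be the number of reservations that a fixed optimal plan makes in $I_{k-1}\cup I_k$. Let $c^*_k$ be $q$ plus that plan's edge and on-demand costs in $I_k$, so that $\sum_kc^*_k\le2c^*$. Since $f(y)\ge p(y-w)^+$ and $pB_k>1/D$,

$$c^*_k\ge q+\frac1{2D}\Big(\frac{M_k}2-q\Big)^+\ge\frac{M_k}{4D}=\frac{\ell_k\lambda w^2}{64pD^3}.$$

Summing over $k$ and substituting in (8) completes the proof. ∎

## VI. Lower Bounds

### A. Reduction to Continuous Time

Put $\alpha=\lambda/p=a/b$ and $\phi(y)=f(y)/p=\alpha y^++(1-\alpha)(y-w)^+$. Neither depends on $\tau$. We place slot $t$ at time $pt$, so one reservation period becomes $(0,b]$.

Let $d:(0,b]\to\mathbb N$ be nondecreasing. The saving from an $l$th reservation held up to time $s$ is

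$$v_l(s)=\int_0^s\big[\phi(d(u)-l+1)-\phi(d(u)-l)\big]du.$$

It is nonincreasing in $l$. The offline cost up to time $s$ is therefore

$$C^*(s)=\min_{n\in\mathbb N}\Big[n+\int_0^s\phi(d(u)-n)\,du\Big]=\sum_{l\ge1}\min\{1,v_l(s)\},$$

where $0\in\mathbb N$.

**Lemma 6.** Suppose that a $\zeta$-competitive algorithm exists for every $\tau$. Then for every such $d$ there is a nondecreasing $R:(0,b]\to[0,\infty)$ with

$$C(s):=R(s)+\int_0^s\phi(d(u)-R(u))\,du\le\zeta C^*(s)\qquad(0<s\le b).\tag{9}$$

If the algorithms are deterministic, $R$ can be taken integer-valued.

*Proof.* Present $d_i=d(pi)$ for $i\le\tau$, and let $R^\tau_t$ be the expected number of reservations made by slot $t$. None expires within these slots, and the demand could drop to zero after slot $t$. By Jensen's inequality, every $n\in\mathbb N$ satisfies

$$R^\tau_t+p\sum_{i\le t}\phi(d(pi)-R^\tau_i)\le\zeta\Big[n+p\sum_{i\le t}\phi(d(pi)-n)\Big].$$

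Taking $n=d(b)$ gives $R^\tau_t\le\zeta d(b)$. Helly's selection theorem states that a uniformly bounded sequence of nondecreasing functions has a pointwise convergent subsequence. Apply it to $s\mapsto R^\tau_{\lceil s/p\rceil}$ as $\tau\to\infty$, and call the limit $R$. Bounded convergence gives (9), and a limit of integers is an integer. ∎

For $0<H\le b-1$, define a stopping time $Z$ as follows. Draw an exponential variable of mean $1$. Keep its value if it is below $H$, and otherwise let $Z=H+1$. For $0\le s\le H$,

$$\Pr(Z>s)=\mathbb E(Z-s)^+=e^{-s}.\tag{10}$$

**Lemma 7.** $\mathbb E\,C(Z)\ge\mathbb E\sum_lv_l(Z)$.

*Proof.* Since $\phi$ is $1$-Lipschitz, $C(s)\ge\sum_lv_l(s)+R(s)-\int_0^sR$. Since $R$ is nondecreasing,

$$\mathbb E\int_0^ZR=\int_0^He^{-u}R(u)\,du+e^{-H}\int_H^{H+1}R(u)\,du\le\mathbb E\,R(Z).\qquad∎$$

### B. Constant Demands

**Proposition 4.** For all $0<a<b$ and $w\ge1$, we have $\zeta_{\rm rand}\ge\rho(b)$ and $\zeta_{\rm det}\ge\min\{a,2\}$. If $b\ge2$, then also

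$$\zeta_{\rm det}\ge1+\frac1{1+2\lambda w/p}.$$

*Proof.* The first claim is trivial for $b\le1$. Otherwise take $d\equiv M$ and $H=\beta$. Lemma 7 gives $\mathbb E\,C(Z)\ge M-w$, while

$$\mathbb E\,C^*(Z)\le M\,\mathbb E\min\{1,Z\}=M(1-\beta e^{-\beta})=M/\rho(b).$$

Letting $M\to\infty$ proves the claim.

For the other claims $R$ is integer-valued. If $R\not\equiv0$, let $s_0=\inf\{s:R(s)\ge1\}$.

Take $d\equiv1$. If $R\equiv0$, then $C(b)=a$ and $C^*(b)\le1$, so $\zeta\ge a$. Otherwise (9) and the continuity of $C^*$ give $1+\alpha s_0\le\zeta\min\{1,\alpha s_0\}$, so $\zeta\ge2$.

Finally take $d\equiv w+1$. Then $C^*(s)\le U(s):=\alpha ws+\min\{1,s\}$. If $R(2)=0$, then $C(2)=1+U(2)$. Otherwise $s_0\le2$, and

$$1+U(s_0)\le1+(1+\alpha w)s_0\le\zeta U(s_0).$$

In both cases $\zeta\ge1+1/U(2)$. ∎

### C. Staircase Demands

Algorithm 3 pays for rounding with idle capacity. A steeply rising demand leaves almost none, and this makes the cost of integrality visible.

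**Proposition 5.** If $p/\lambda\le w\le e^{b-16}$, then

$$\zeta_{\rm det}\ge\rho_0+10^{-10}\frac p{\lambda w^2}.$$

*Proof.* Suppose that deterministic $\zeta$-competitive algorithms exist for all $\tau$. We may assume $\zeta\le2$. Put

$$\sigma=\lceil10^5\alpha w^2\rceil,\qquad h=\lceil\ln w\rceil+13,\qquad H=h+1,\qquad\delta=w/\sigma.$$

The assumptions give $\delta\le10^{-5}$ and $H\le b-1$. Apply Lemma 6 to

$$d(s)=\min\{\lceil\sigma s\rceil,\sigma h\}.$$

*Step 1: the ratio $\rho_0$ leaves almost no expected slack.* Let $\psi(v)=\rho_0\min\{1,v\}-v$, so that $\psi(v)\le\min\{1,v\}$. By Lemma 7,

$$\rho_0\mathbb E\,C^*(Z)-\mathbb E\,C(Z)\le\mathbb E\sum_l\psi(v_l(Z)).$$

For $l\le\sigma h$, the function $v_l$ is zero until $s_l=(l-1)/\sigma$. If $l\le\sigma h-w$, it then grows at rate $\alpha$ until $s_l+\delta<h$, and at rate $1$ afterwards. The nonzero terms fall into three groups.

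1. *Levels $l\le\sigma h-w$ with $Z>s_l+\delta$.* Conditionally on this event, $v_l(Z)=v+Y$ with $v=\alpha\delta$. By (10), $\mathbb EY=1$ and $\Pr(Y>y)=e^{-y}$ for $0\le y\le1$. Hence
$$\mathbb E\,\psi(v+Y)=\rho_0(v+1-e^{v-1})-(v+1)=(\rho_0-1)(1+v-e^v)\le0.$$

2. *Levels $l\le\sigma h-w$ with $s_l<Z\le s_l+\delta$.* There are at most $w$ of them. They contribute at most $w\alpha\delta\le10^{-5}$ in total.

3. *The top $w$ levels.* They have $s_l\ge h-1$, so their expected contribution is at most $we^{1-h}\le e^{-12}<10^{-5}$.

Consequently,

$$\rho_0\mathbb E\,C^*(Z)-\mathbb E\,C(Z)\le2\cdot10^{-5}.\tag{11}$$

*Step 2: many reservations are made early.* We claim that $R(5)\ge\sigma/2$. Otherwise $\phi(d(u)-R(u))\ge\sigma(u-0.51)^+$ on $(0,5]$. This gives

$$C(5)\ge4.49^2\sigma/2>10\sigma=2d(5)\ge\zeta C^*(5),$$

which contradicts (9).

*Step 3: each reservation requires slack just before it is made.* Let $G=\zeta C^*-C\ge0$ and $\eta=1/(24\sigma)$. On $[0,6]$, the function $\zeta C^*$ starts at zero and is $12\sigma$-Lipschitz. For $0<s\le5$, the inequality $G(s+\eta)\ge0$ therefore implies

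$$G(s)\ge R(s+\eta)-R(s)-\tfrac12.$$

Since $G(s)\ge0$ and $R$ is integer-valued, it follows that $G(s)\ge\frac12\big(R(s+\eta)-R(s)\big)$. Also $R(\eta)\le\zeta C^*(\eta)\le\frac12$, so $R(\eta)=0$. Integrating and using Step 2,

$$\int_0^5G\ge\frac12\int_5^{5+\eta}R\ge\frac{\eta\sigma}4=\frac1{96}.$$

Thus $\mathbb E\,G(Z)\ge e^{-5}/96>7\cdot10^{-5}$.

Subtracting (11) gives $(\zeta-\rho_0)\,\mathbb E\,C^*(Z)\ge5\cdot10^{-5}$. Finally,

$$\mathbb E\,C^*(Z)\le\sum_le^{-s_l}\le\sigma+1\le2\cdot10^5\alpha w^2,$$

and the proposition follows. ∎

### D. The Optimal Ratios

Combining the upper and lower bounds gives the main result.

**Proposition 6.** Let $0<a<b$.

1. For every $w\ge1$, we have $\zeta_{\rm rand}=\rho(b)$ and $\zeta_\infty\le\zeta_{\rm det}\le2$. Moreover,
$$\lim_{w\to\infty}\zeta_{\rm det}(a,b,w)=\max\{\rho(b),\min\{a,2\}\}.$$

2. Let $a<1$ and $D=1+4/(1-a)$. If $32D^2p/\lambda\le w\le e^{b-16}$, then
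$$10^{-10}\frac p{\lambda w^2}\le\zeta_{\rm det}-\zeta_{\rm rand}\le128D^3\frac p{\lambda w^2}.$$

*Proof.* The first sentence of part 1 follows from Propositions 1 and 4, since $\zeta_{\rm det}\ge\zeta_{\rm rand}$. It gives the limit for $a\ge2$, and Proposition 2 gives the limit for $a<2$. In part 2 we have $b\ge16$, so $\zeta_{\rm rand}=\rho_0$, and Propositions 3 and 5 apply. ∎

## VII. Numerical Results

We evaluate the proved bounds on two price lists taken from [1]. No simulation is involved. Both lists have gross hourly prices of 0.03 dollars at the edge and 0.067 dollars on demand. The first uses the Amazon m3.medium one-year contract, with $\gamma=211$, $\theta=0.016$ and $\tau=8760$. The second is the default simulation setting of [1], with $\gamma=1.0452$, $\theta=0$ and $\tau=168$.

| Prices | $a$ | $b$ | Guarantee in [1] | Deterministic guarantee here | $\zeta_\infty$ |
|---|---|---|---|---|---|
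| One-year contract | 0.58 | 2.12 | 7.29 | $\min\{2,\ 1.582+38.5/w\}$ | $e/(e-1)$ |
| Simulation setting | 4.82 | 10.77 | 6 | 2 | 2 |

The two lists lie in opposite regimes. Under the one-year contract, the guarantee is below $1.97$ with 100 edge VMs and below $1.63$ with 1000. At the normalized prices of the simulation setting, no capacity lowers $\zeta_{\rm det}$ below $2$. The staircase bound needs a larger $b$ than either list has.

## VIII. Conclusion

We determined the large-capacity limit of the optimal deterministic ratio for hybrid edge-cloud procurement, for all prices and in the worst case over slot lengths. The limit equals the randomized ratio exactly when $a\le\rho(b)$. For fixed $a<1$, the gap is of order $p/(\lambda w^2)$ for all capacities from a constant multiple of $p/\lambda$ up to $e^{b-16}$. The constants have not been optimized.

Two questions remain open. For $1\le a<2$, we prove only an $O(1/\log w)$ rate of convergence at fixed prices. For $a<1$ and $b\ge2$, we do not know whether the gap becomes exactly zero at some finite capacity.

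## References

[1] T. Q. Dinh, B. Liang, T. Q. S. Quek, and H. Shin, "Online resource procurement and allocation in a hybrid edge-cloud computing system," *IEEE Trans. Wireless Commun.*, vol. 19, no. 3, pp. 2137–2149, 2020. arXiv:2001.08956.

[2] W. Wang, B. Li, and B. Liang, "To reserve or not to reserve: Optimal online multi-instance acquisition in IaaS clouds," in *Proc. ICAC*, 2013. arXiv:1305.5608.

[3] A. R. Karlin, M. S. Manasse, L. A. McGeoch, and S. Owicki, "Competitive randomized algorithms for nonuniform problems," *Algorithmica*, vol. 11, 1994.

[4] R. Fleischer, "On the Bahncard problem," *Theoret. Comput. Sci.*, vol. 268, 2001.

[5] A. R. Karlin, C. Kenyon, and D. Randall, "Dynamic TCP acknowledgment and other stories about $e/(e-1)$," *Algorithmica*, vol. 36, 2003.

[6] L. Epstein and H. Zebedat-Haider, "Rent or buy problems with a fixed time horizon," *Theory Comput. Syst.*, doi:10.1007/s00224-014-9552-x.

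[7] X. Wang, B. Sun, H. Beyhaghi, J. C. S. Lui, M. Hajiesmaili, and A. Wierman, "Competitive algorithms for multi-agent ski-rental problems," arXiv:2507.15727, 2025.

[8] M. Lin, A. Wierman, L. L. H. Andrew, and E. Thereska, "Dynamic right-sizing for power-proportional data centers," *IEEE/ACM Trans. Netw.*, vol. 21, 2013.

[9] H. Zhang and V. Conitzer, "Combinatorial ski rental and online bipartite matching," in *Proc. ACM EC*, 2020.

[10] K. Murota, *Discrete Convex Analysis*. SIAM, 2003.
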